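# On the Benefit of Missing Entries for a Random Forest Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Gómez-Méndez and Joly grow random forests on incomplete data by sending each observation with a missing entry to the child that maximizes the CART criterion. We ask whether this forest can do better on incomplete data than on the complete data. It can, and the effect has a threshold. Suppose that each of $p$ binary inputs is missing completely at random with probability $c$. We exhibit sparse regression functions for which the forest is no better than a constant when $c\ll p^{-2}$, even with $\exp(p^\eta)$ observations, and is consistent when $p^{-2}\ll c\ll p^{-1}$. If the missing entries lie in a few random columns, $(\log p)^{1+\delta}$ observations suffice. For generic coefficients and a signal whose range is below twice the noise level, the functions learned in this way are exactly those whose Fourier support spans over $\mathbb F_2$.

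## 1 Introduction

Random forests (Breiman, 2001) are a common choice for regression with many inputs, in part because the CART criterion selects variables by itself. The criterion examines one variable at a time and looks only at the mean of the response. A variable that acts only through interactions can therefore go unnoticed.

The theory reflects this limitation. Consistency is known for additive models (Scornet et al., 2015; Klusowski and Tian, 2024) and under conditions that guarantee a useful split in every cell (Syrgkanis and Zampetakis, 2020; Chi et al., 2022). For sparse functions of uniform binary inputs, the reference result is due to Tan et al. (2024). They show that CART needs $O(\log p)$ observations for generic functions with the merged-staircase property of Abbe et al. (2022), and they give an exponential lower bound in its absence. This property requires at least one main effect.

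Missing entries are usually regarded as a further obstacle, unless their pattern carries information about the response (Twala et al., 2008; Josse et al., 2019). Gómez-Méndez and Joly (2020) proposed to optimize the CART criterion jointly over the split and the *assignation* of the incomplete observations to the two children. They study additive models with entries missing completely at random (MCAR), and their simulations use the forest grown on the complete data as the benchmark.

Here we ask whether their forest can beat that benchmark. An MCAR pattern carries no information, so any gain must come from the greedy search. We prove that erasing a vanishing fraction of the entries makes the unchanged algorithm consistent for functions with no main effect, including functions whose interactions all have arbitrarily high order. We also locate the missing rate at which this starts, and determine generically which functions are learned.

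The reason is that the tree discards incomplete observations according to their response, and so computes correlations with a nonlinear function of the response. Joshi et al. (2024) showed that such correlations reveal variables which the squared loss misses, and Dandi et al. (2024) found that gradient descent produces them when it reuses data. Trees can be given extra power by changing the criterion (Ćevid et al., 2022) or by reweighting the sample (Page and Ray, 2003). To our knowledge, it has not been observed that missing entries have this effect.

Section 2 recalls the algorithm and Section 3 states the results. Sections 4 to 6 contain the proofs, and Section 7 works out an example.

## 2 Random Forests: Trees with Assignation

The inputs belong to $\mathcal X=\{-1,1\}^p$. A *cell* $A$ is either empty or a subcube obtained by fixing $k(A)$ coordinates. The other coordinates are *free*. A *node* is a pair $(A,I)$, where $I$ is the set of observations, or rows, that it holds. The parameters are the following.

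- Each tree uses $a_n$ rows, drawn without replacement.
- Each node is *offered* a uniformly drawn ordered list of $\mathtt{mtry}$ distinct directions.
- A split is *admissible* if both children receive at least $q_n\ge1$ rows.
- A node is final if it has at most $\nu=\mathtt{nodesize}\ge 2q_n-1$ rows, or if no offered direction has an admissible split.

Every other node performs the admissible split of largest gain among the offered directions. Ties are broken by position in the list, and then by a fixed order that does not involve the direction.

The tree estimate $m_n(\mathbf x)$ is the mean response $\bar Y_I$ in the final node whose cell $A_n(\mathbf x)$ contains $\mathbf x$. The forest $m_{M,n}$ averages $M$ trees, where $M\geq1$ may depend on $n$. Its risk at an independent, fully observed query $\mathbf X$ is
$$\mathcal R_n=\mathbb E\big[(m_{M,n}(\mathbf X)-m(\mathbf X))^2\big].$$

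**The CART criterion.** The *gain* of a split $I=I_L\cup I_R$ is $|I|$ times the CART criterion:
$$G=\frac{|I|}{|I_L||I_R|}\Big(\sum_{i\in I_L}(Y_i-\bar Y_I)\Big)^2.\tag{1}$$

**Splits with missing values.** Let $R_h$ be the set of rows missing in direction $h$. In a split along $h$, the observed rows follow their value, and the rows of $R_h\cap I$ are assigned freely. With binary inputs there are two kinds of split.

- In a **cut**, the split position separates the two values of a free coordinate $h$. The new cells are $A\cap\{x^{(h)}=\pm1\}$.
- In a **peel**, the split position leaves all observed values on one side. The children are $(A,I\setminus B)$ and $(\emptyset,B)$, for some $B\subset R_h\cap I$.

Peels belong to the algorithm of Gómez-Méndez and Joly (2020), who use one in the proof of their theorem. The later implementation of Gómez-Méndez and Joly (2021) tries only midpoints between observed values, and is not the version studied here. Nodes with an empty cell never affect a prediction, and we ignore them.

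Define
$$U_h(I)=\sum_{i\in I\setminus R_h}(Y_i-\bar Y_I)X_i^{(h)},\qquad Q_h(I)=\sum_{i\in I\cap R_h}|Y_i-\bar Y_I|.$$
Suppose that each sign of $X^{(h)}$ is observed at least $N'\geq1$ times in $I$. By (1), the largest gain $G_h$ of a cut along $h$ satisfies
$$\frac{U_h(I)^2}{|I|}\le G_h\le\frac{(|U_h(I)|+Q_h(I))^2}{2N'}.\tag{2}$$
All these cuts are admissible if $N'\ge q_n$.

## 3 Main Results

### 3.1 Introduction of the Visible Functions

The regression function depends on the first $s$ coordinates, which we call *relevant*. We write
$$m=\theta_\emptyset+\sum_{S\in\mathcal S}\theta_S\chi_S,\qquad \chi_S(\mathbf x)=\prod_{j\in S}x^{(j)}.$$
The *support* $\mathcal S$ consists of the nonempty sets with $\theta_S\neq0$, and its union is $[s]=\{1,\dots,s\}$. A *main effect* is a singleton of $\mathcal S$. A *face* is a nonempty cell that fixes only relevant coordinates. We put $\Delta(m,A)=\max_Am-\min_Am$.

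Let $\mathbb E_A$ denote expectation given $\mathbf X\in A$. For a face $A$, put $Z=Y-\mathbb E_AY$ and
$$\Gamma_A(t)=4\,\mathbb E_A(tZ-t^2)_+,\qquad v_A(t)=\Big(\mathbb E_A\big[ZX^{(j)}\mathbf 1\{tZ>t^2\}\big]\Big)_j,$$
where $j$ runs over the free relevant directions. Under Gaussian noise, $\Gamma_A$ is continuous, vanishes at $0$ and at infinity, and is positive elsewhere. Its maximum $\gamma_A$ is thus attained on a compact set $\mathcal T_A$ that avoids $0$. These are the thresholds used by the best peels.

**Definition.** The function $m$ is *visible* if every face $A$ on which it is not constant satisfies one of the following conditions.

- **(V1)** $\mathbb E_A[ZX^{(j)}]\ne0$ for some free relevant $j$.
- **(V2)** There is a vector $u$ with $\langle u,v_A(t)\rangle>0$ for all $t\in\mathcal T_A$.

Condition (V1) is what CART uses on complete data. The role of (V2) is, informally, as follows. If $r$ columns have missing rate $c$, a peel has criterion of order $c$ and moves the covariances between $Y$ and the relevant inputs by $-c\,v_A(t)$. After $K$ peels, a relevant cut has criterion of order $(Kc)^2$. It overtakes the peels when $K\approx c^{-1/2}$, provided that there are that many columns to peel.

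### 3.2 Hypotheses and Main Theorems

**Hypothesis 1 (H1).** The input is uniform on $\{-1,1\}^p$ with $p=p_n\to\infty$, and $Y=m(\mathbf X)+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N(0,\sigma^2)$. The function $m$ and $\sigma>0$ are fixed.

**Hypothesis 2 (H2).** A set $\mathcal H$ of $r=r_n\in\{1,\dots,p\}$ columns is drawn uniformly. Each of their entries is missing with probability $c=c_n$, independently of the other entries and of the data. Moreover $rc\to0$.

**Hypothesis 3 (H3).** We have $\nu/a_n\to0$ and $\nu/(\log^2 a_n\,\log p)\to\infty$.

The mechanism in H2 does not know which variables are relevant, and it affects a vanishing fraction of the rows.

**Theorem 1.** *Assume H1–H3 and that $m$ is visible. If*
$$r^2c\to\infty,\qquad \frac{a_nc}{q_n+\log p}\to\infty,\qquad\frac{r\cdot\mathtt{mtry}}{p\log r}\to\infty,$$
*then $\mathcal R_n\to0$.*

The next result shows that the scale $r^2c\asymp1$ is a threshold.

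**Theorem 2.** *There is a universal constant $\eta\in(0,1/4]$ with the following property. Assume H1–H3, that $m$ has no main effect, that $\Delta(m,\mathcal X)\le\eta\sigma$, and that $\log a_n\le p^\eta$. Suppose that either*

*(a) $r^2c\to0$, $\mathtt{mtry}=p$ and $q_n=1$; or*

*(b) $c=0$, with any $\mathtt{mtry}$ and $q_n$.*

*Then $\liminf\mathcal R_n\ge\mathbb V[m(\mathbf X)]$, which is the risk of the best constant.*

Inconsistency in case (b) falls under the lower bound stated by Tan et al. (2024). We borrow their idea of comparing a relevant column with the irrelevant ones, but we do not rely on their theorem. Our relevant columns are uncorrelated with the response without being independent of it, and this dependence has to be controlled separately.

For the last theorem, identify subsets of $[s]$ with vectors of $\mathbb F_2^s$.

**Theorem 3.** *Let $\mathcal S$ be a family of nonempty sets with union $[s]$.*

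*(i) If $\mathcal S$ spans $\mathbb F_2^s$, then $m$ is visible for Lebesgue-almost every $(\theta_S)_{S\in\mathcal S}$ such that $\Delta(m,\mathcal X)<2\sigma$.*

*(ii) If $\mathcal S$ does not span, H1 holds and $\log^2a_n=o(p)$, then $\liminf\mathcal R_n>0$ for every $m$ with support $\mathcal S$. This holds for every tuning, and for every missingness pattern that is independent of the data and whose law is invariant under permutations of the columns.*

The merged-staircase property says that the sets of $\mathcal S$ can be ordered so that each brings at most one new variable. It thus asks for a *triangular* basis inside $\mathcal S$, whereas Theorem 3 accepts *any* basis. For example, the family formed by $[s]$ and its subsets of size $s-1$ spans, although it has no term of order below $s-1$.

**Corollary 1.** *Assume H1 with $m=x^{(1)}x^{(2)}+x^{(1)}x^{(3)}+x^{(1)}x^{(2)}x^{(3)}$ and $\sigma\ge6/\eta$. Take $a_n=n\le\exp(p^\eta)$, $\mathtt{mtry}=p$, $q_n=1$ and $\nu=\lceil n/\log n\rceil$.*

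1. *Let $n\ge p^2\log p$, and let every entry be missing independently with probability $c$. Then $\liminf\mathcal R_n\ge3$ if $c\ll p^{-2}$, and $\mathcal R_n\to0$ if $p^{-2}\ll c\ll p^{-1}$.*
2. *Let $n\ge(\log p)^{1+\delta}$ with $\delta>0$. Then $\liminf\mathcal R_n\ge3$ on complete data, and $\mathcal R_n\to0$ under H2 with $r=\lceil\log\log p\rceil$ and $c=r^{-3/2}$.*

These results are asymptotic, and the constant $\eta$ given by the proof is very small. We do not treat continuous inputs. We also do not know whether the condition $\Delta(m,\mathcal X)<2\sigma$ can be removed from Theorem 3. Theorem 1 has no such condition.

## 4 Proof of Theorem 1

In all proofs we consider one tree and write $n$ for $a_n$. We put $N_k=n2^{-k}$, and denote by $J(A)$ the set of complete rows with $\mathbf X_i\in A$. At every node, $I$ consists of $J(A)$ and some incomplete rows. The letters $C,\kappa$ denote positive constants, and "w.h.p." means with probability tending to one.

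We attach the lists of directions in advance to the positions of a binary tree. For a set $W$ of directions, let $\mathbb T_W$ be the tree grown from the same data and lists, with cuts along $W$ forbidden and all peels allowed. It has two properties.

- It does not depend on the values in the columns of $W$.
- If $W\subset W'$, the paths of the query in $\mathbb T_W$ and $\mathbb T_{W'}$ coincide up to the first node at which $\mathbb T_W$ cuts along $W'\setminus W$.

We call $\mathbb T_{\{s+1,\dots,p\}}$ the *restricted tree*. Its cells are faces. An irrelevant direction of $\mathcal H$ is *fresh* at a node if no ancestor was split along it. We write $U(I)$ for the vector of the $U_j(I)$ with $j$ free and relevant.

**Proposition 1.** *Under the assumptions of Theorem 1, $\Delta(m,A_n(\mathbf X))=0$ w.h.p.*

**Lemma 1.** *Under H1–H3,*
$$\mathbb E(m_n(\mathbf X)-m(\mathbf X))^2\le3\,\mathbb E\,\Delta(m,A_n(\mathbf X))^2+o(1).$$
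*In particular, $\mathbb E\,m_n(\mathbf X)^2=O(1)$.*

**Lemma 2.** *Under the assumptions of Theorem 1 there is an event $\mathcal E$, of probability tending to one and determined by the responses, the relevant columns and the missingness, on which the following statements hold. They hold uniformly over the nodes $(A,I)$ of the restricted tree and over the lists, with $N=N_{k(A)}$.*

1. *We have $|I|=N(1+o(1))$ and $\sum_IY_i^2=O(n)$. For every free relevant $j$, each sign of $X^{(j)}$ is observed $N(\frac12+o(1))$ times, and $U_j(I)=N(\mathbb E_A[ZX^{(j)}]+o(1))$.*
2. *A peel $B$ has gain at most $C\sum_B(1+Y_i^2)$, and $\max_h\sum_{R_h}(1+Y_i^2)=O(nc)$.*
3. *Every fresh direction has an admissible peel with gain at least $Nc(\gamma_A-o(1))$.*
4. *If a peel $B$ along an irrelevant direction reaches the bound in part 3, then for some $t\in\mathcal T_A$,*
$$U(I)-U(I\setminus B)=Nc\,(v_A(t)+o(1)).$$

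### 4.1 Proof of Lemma 1

By H3, we can choose an integer $\ell\le\log_2n$, tending to infinity, such that
$$\log n\,\log p\ll N_\ell\ll\nu/\log n.$$
The nodes with $k(A)=\ell$ at which a cut is made hold disjoint sets of more than $\nu$ rows. Hence, in every tree $\mathbb T_W$,
$$\mathbb P[k(A_n(\mathbf X))>\ell]\le2^{-\ell}n/\nu=o(1/\log n).\tag{3}$$

**Technical Lemma 1.** *Let $\delta>0$, and let $f$ be a fixed function of the relevant inputs and the noise, with $|f|\le C(1+\varepsilon^2)$. With probability $1-O(1/n)$, every nonempty cell with $k=k(A)\le\ell$ satisfies*
$$\Big|\sum_{i\in J(A)}f_i-N_k\,\mathbb E_Af\Big|\le\delta N_k.$$

*Proof.* The variables $f_i\mathbf 1\{i\in J(A)\}$ are independent. They have mean $(1-c)^r2^{-k}\mathbb E_Af$, and absolute moment of order $l$ at most $2^{-k}C^ll!$. Since $rc\to0$, Bernstein's inequality bounds the failure probability for one cell by $2e^{-\kappa N_\ell}$. There are at most $(2p+1)^\ell=e^{o(N_\ell)}$ cells, and $\log n=o(N_\ell)$. ∎

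Apply this with $f=1$ and $f=\varepsilon$, for some $\delta<1/2$. Let $F$ be the union of the two failure events and the event in (3). The squared error is always at most $C(1+\max_i\varepsilon_i^2)$. By Gaussian tails, its expectation on $F$ is at most $C\,\mathbb P[F]\log n+o(1)=o(1)$.

Outside $F$, the final node $(A,I)$ of the query has $|I|\ge N_k/2$. The Cauchy–Schwarz inequality gives
$$|\bar Y_I-m(\mathbf X)|\le\Delta(m,A)+2\delta+\Big(\frac2{N_k}\sum_{i\in I\setminus J(A)}(|Y_i|+\|m\|_\infty)^2\Big)^{1/2}.$$
The query falls in $A$ with probability $2^{-k}$. So the square of the last term, averaged over the query, is at most $\frac2n\sum_{i\text{ incomplete}}(|Y_i|+\|m\|_\infty)^2$. This has expectation $O(rc)$. Since $\delta$ is arbitrary, the lemma follows. ∎

### 4.2 Proof of Lemma 2

Let $R_h'\subset R_h$ be the set of rows that have a second missing entry. We define $\mathcal E$ by three conditions, with error terms that tend to zero slowly enough.

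**(a)** On every face, the conclusion of Technical Lemma 1 holds with $\delta=o(1)$ for $f=1,Y,Y^2,X^{(j)},YX^{(j)}$, $j\le s$. Also $\sum_{i\text{ incomplete}}(1+Y_i^2)=o(n)$.

**(b)** Uniformly over $h\in\mathcal H$, faces $A$, intervals $E$ and $l\in\{0,1,2\}$,
$$\frac1{nc}\sum_{i\in R_h}Y_i^l\,\mathbf 1\{\mathbf X_i\in A,Y_i\in E\}=\mathbb E\big[Y^l\,\mathbf 1\{\mathbf X\in A,Y\in E\}\big]+o(1).$$

**(c)** $\max_h\sum_{R_h'}(1+Y_i^2)=o(nc)$.

Condition (a) holds w.h.p. by Technical Lemma 1 and Markov's inequality. For a fixed sum in (b) or (c), Bernstein's inequality bounds the probability of a deviation $\delta nc$ from the mean by $2e^{-\kappa nc}$. A union bound over $h$ is possible since $\log p=o(nc)$, and the mean in (c) is $O(nrc^2)=o(nc)$. For uniformity in $E$, divide $\mathbb R$ into finitely many intervals, each contributing at most $\delta$ to $\mathbb E[1+Y^2]$.

Condition (a) gives part 1 and $\bar Y_I=\mathbb E_AY+o(1)$. Together with (b) and (1), this gives part 2. It also shows that the gain of a peel $B$ is
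$$G_0(B)+o(nc),\qquad\text{where } G_0(B)=\frac1{|B|}\Big(\sum_BZ_i\Big)^2=\max_t\,4\sum_B(tZ_i-t^2).\tag{4}$$

Fix an irrelevant $h\in\mathcal H$. Put $R=\{i\in R_h\setminus R'_h:\mathbf X_i\in A\}$ and $R^t=\{i\in R:tZ_i>t^2\}$. Uniformly in $t\in\mathbb R$,
$$\widehat\Gamma(t):=4\sum_R(tZ_i-t^2)_+=Nc\,(\Gamma_A(t)+o(1)).\tag{5}$$
For bounded $t$, this follows from (b) and (c). For large $|t|$, both sides are small compared with $Nc$, since $4(tz-t^2)_+\le z^2\mathbf 1\{|z|>|t|\}$.

If $h$ is fresh, then $R\subset I$. For $t\in\mathcal T_A$, the set $R^t$ has at least $\kappa nc\gg q_n$ rows, and $G_0(R^t)\ge\widehat\Gamma(t)$. This proves part 3.

For part 4, put $B^\circ=B\setminus R'_h$. The rows of $B^\circ$ have all their relevant entries observed, so $B^\circ\subset R$. By (c) and the Cauchy–Schwarz inequality,
$$\sqrt{G_0(B)}\le\sqrt{G_0(B^\circ)}+o(\sqrt{nc}).$$
Let $t$ be half the mean of $Z_i$ over $B^\circ$, which is the maximizer in (4). Then
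$$Nc(\gamma_A-o(1))\le G_0(B^\circ)=\widehat\Gamma(t)-4|t|\sum_{B^\circ\triangle R^t}|Z_i-t|.$$
By (5), the distance from $t$ to $\mathcal T_A$ tends to zero, and the last sum is $o(nc)$.

By (b), at most $(C\delta+o(1))nc$ rows of $R$ satisfy $|Z_i-t|\le\delta$, for any $\delta>0$. Hence $|B^\circ\triangle R^t|=o(nc)$, and so $\sum_{B^\circ\triangle R^t}|Z_i|=o(nc)$. Using (b) and (c) again,
$$\sum_{i\in B\setminus R_j}(Y_i-\bar Y_I)X_i^{(j)}=Nc\,(v_A(t)_j+o(1)).$$
The left side differs from $U_j(I)-U_j(I\setminus B)$ by
$$(\bar Y_{I\setminus B}-\bar Y_I)\sum_{i\in I\setminus(B\cup R_j)}X_i^{(j)}=O(c)\,o(n).$$
Continuity of $v_A$ lets us replace $t$ by a nearest point of $\mathcal T_A$. ∎

### 4.3 Proof of Proposition 1

Put $\alpha=\mathtt{mtry}/p$. The assumptions imply that $r$, $r\sqrt c$ and $r\alpha$ tend to infinity. We can therefore choose an integer $K$ with
$$K\sqrt c\to\infty,\qquad K\alpha\to\infty,\qquad K/r\to0.$$

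**The restricted tree.** Condition on the query and on data in $\mathcal E$, and follow the first $sK$ steps of the path. At each step at least $r/2$ directions are fresh. The probability that some step is offered none of them is at most $sKe^{-\alpha r/2}\to0$.

Outside this event, the path does not stop during these steps, and every split reaches the bound in part 3 of Lemma 2. In particular, every gain is at least $\kappa nc$. By part 2, every peel has gain at most $C_0nc$ for some constant $C_0$. Moreover, only $O(1)$ peels are along relevant directions, since they remove disjoint subsets of $R_1\cup\dots\cup R_s$.

Call a step *ready* if $|U_j(I)|>n\sqrt{C_0c}$ for some free relevant $j$. By (2), a cut along this $j$ then beats every peel. Given the past, a ready step therefore makes a cut with probability at least $\alpha$.

Suppose that the path enters a face $A$ on which $m$ is not constant, and then makes $K$ consecutive peels. We claim that at least $K/2$ of these steps are ready.

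Under (V1), all of them are ready, by part 1. Under (V2), compactness of $\mathcal T_A$ and part 4 show that every irrelevant peel decreases $\langle u,U(I)\rangle$ by at least $\kappa nc$. At a step that is not ready,
$$|\langle u,U(I)\rangle|\le\|u\|_1\,n\sqrt{C_0c}.$$
So a run of consecutive irrelevant peels contains $O(c^{-1/2})$ steps that are not ready. There are $O(1)$ runs, and $c^{-1/2}=o(K)$. This proves the claim.

The probability that the first $\lceil K/2\rceil$ ready steps in a face all fail to cut is at most $(1-\alpha)^{K/2}\to0$. The path meets at most $s$ faces on which $m$ is not constant. Thus, w.h.p., it reaches within $sK$ steps a face on which $m$ is constant.

**The actual tree.** Condition now on everything except the values in the irrelevant columns. This determines the restricted path. At each of its nodes, $U_h(I)$ for $h>s$ is a sum of independent signs whose squared coefficients add up to $O(n)$.

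There are at most $sKp\le p^2$ pairs of a step and a direction. By Hoeffding's inequality, w.h.p. $|U_h(I)|\le C\sqrt{n\log p}$ for all of them. We also have $Q_h(I)=O(nc)$. By Technical Lemma 1, w.h.p. each sign of each $X^{(h)}$ is observed at least $\kappa n$ times in every face. By (2), every irrelevant cut has gain
$$O(\log p+nc^2)=o(nc).$$
None of them is chosen, so the actual path equals the restricted path for $sK$ steps. ∎

### 4.4 Proof of Theorem 1

Since $\Delta(m,A)$ is bounded, Proposition 1 and Lemma 1 show that the risk of one tree tends to zero. By Jensen's inequality, $\mathcal R_n$ is at most this risk. ∎

## 5 Proof of Theorem 2

**Lemma 3.** *Let $\pi_S$ be the probability that $A_n(\mathbf X)$ fixes every coordinate of $S$. Then*
$$\mathcal R_n\ge\sum_{S\in\mathcal S}\Big(|\theta_S|-\sqrt{\pi_S\,\mathbb E\,m_n(\mathbf X)^2}\Big)_+^2.$$

**Lemma 4.** *Let the missingness be as in Theorem 3(ii), and let $j\in W\subset[s]$. Suppose that column $j$ consists of independent uniform signs, independent of the responses and of the columns outside $W$. Then the path of the query in $\mathbb T_{W\setminus\{j\}}$ cuts along $j$ with probability at most $\log_2n/(p-s+1)$.*

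### 5.1 Proof of Lemmas 3 and 4

The function $\chi_S$ has mean zero on every cell that leaves a coordinate of $S$ free. Hence $|\mathbb E[m_n\chi_S]|\le(\pi_S\,\mathbb E\,m_n^2)^{1/2}$. The forest has the same expected coefficient as one tree, and Bessel's inequality gives Lemma 3.

For Lemma 4, exchange $j$ with an irrelevant direction in the sample, the missingness, the lists and the query. This preserves the law of everything the tree uses. So the $p-s+1$ directions $j,s+1,\dots,p$ are equally likely to be cut on the path.

Given the tree, the expected number of cuts on the path is $\sum_A2^{-k(A)}k(A)$, summed over the final cells. This is the entropy of a law on at most $n$ points, so it is at most $\log_2n$. ∎

### 5.2 Proof of Theorem 2

We may assume that $\sigma=1$ and $\mathbb EY=0$, so that $|m|\le\eta\le1/4$. Put $\lambda=\log p$ and $\delta=1/200$.

We follow the query in $\mathbb T_{[s]}$. Let $A_0\supset A_1\supset\cdots$ be the distinct cells on its path, and put $J_k=J(A_k)$. At a node of this path, let $G^\star$ be the best gain available to $\mathbb T_{[s]}$, or $0$ if it has no admissible split. Let $\mathcal G$ be generated by the responses, the irrelevant columns, the missingness, the lists and the query. The path is $\mathcal G$-measurable.

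**Step 1: the nodes are regular.** Let $N_{miss}(I)$ be the number of missing entries in the rows of $I$. Call a node $(A_k,I)$ *regular* if:

- $k\le\ell$ and $rN_{miss}(I)\le\delta^2N_k$;
- $N_k/2\le|J_k|\le|I|\le2N_k$;
- $J_k$ contains at least $N_k/5$ responses above $1/2$, and at least $N_k/5$ below $-1/2$.

Consider the nodes that are the first on their branch to violate the bound on $N_{miss}$. They hold disjoint sets of rows, and the query reaches each with probability less than $rN_{miss}(I)/(\delta^2n)$. The expected total number of missing entries is $nrc$. So the query meets such a node with probability at most $r^2c/\delta^2\to0$.

Since $\mathbb P[\varepsilon>3/4]>1/5$, equation (3) and Technical Lemma 1 show that w.h.p. all nodes of the path are regular.

**Step 2: the path distorts the responses only slightly.** Let $\mathbb Ef(Y)=0$ and $|f(y)|\le|y|$, and write $\|f\|^2=\mathbb Ef(Y)^2$. We claim that w.h.p. the sums $V_k=\sum_{J_k}f(Y_i)$ satisfy
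$$|V_k|\le7\|f\|\sqrt{N_k\lambda}\quad\text{along the whole path.}\tag{6}$$
We may assume that $\|f\|>0$. For $k=0$, use Chebyshev's inequality. If $A_k$ is cut along $h$, then
$$V_{k+1}=\tfrac12V_k\pm\tfrac12\sum_{J_k}f(Y_i)X_i^{(h)}.$$
In that case $A_k$ is also the $k$-th cell of the query in $\mathbb T_{[s]\cup\{h\}}$, and this tree does not depend on the values in column $h$.

Apply Hoeffding's inequality in each of these trees, for each $k<\ell$. Outside an event of probability $2\ell p\cdot p^{-2}\to0$, the last sum is at most $2(\lambda\sum_{J_k}f^2)^{1/2}$ in absolute value. Technical Lemma 1 gives $\sum_{J_k}f^2\le2N_k\|f\|^2$. Hence
$$|V_{k+1}|\le\tfrac12|V_k|+\|f\|\sqrt{2N_k\lambda}.$$
Since $7/2+\sqrt2<7/\sqrt2$, induction proves (6).

**Step 3: relevant cuts have small gain.** For $j\le s$, put $g(y)=\mathbb E[X^{(j)}\mid Y=y]$ and $f(y)=yg(y)$. Given $Y=y$, the inputs have weights proportional to $\exp(ym-m^2/2)$. Therefore
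$$|g(y)|\le\tanh(\eta|y|+\eta^2/4).$$
It follows that $\|f\|\le C_1\eta$ for a universal constant $C_1$. Also $\mathbb Ef(Y)=0$, because there is no main effect. We fix $\eta$ so that $7C_1\eta\le\delta$ and $\eta<\delta^2/4$.

Write
$$U_j(J_k)=\sum_{J_k}f(Y_i)+\sum_{J_k}Y_i\big(X_i^{(j)}-g(Y_i)\big)-\bar Y_{J_k}\sum_{J_k}X_i^{(j)}.$$
W.h.p., each of the three terms is at most $\delta\sqrt{N_k\lambda}$ in absolute value, for all $k$:

- For the first term, this is (6).
- Given $\mathcal G$, the second has independent centered summands. By Hoeffding's inequality, it exceeds $\delta(\lambda\sum_{J_k}Y_i^2/2)^{1/2}$ in absolute value with probability at most $2p^{-\delta^2/4}$. We have $\ell\le2p^\eta$, and w.h.p. $\sum_{J_k}Y_i^2\le2N_k$.
- In the third term, $\bar Y_{J_k}=O(\sqrt{\lambda/N_k})$ by (6), and the sum is $o(N_k)$ by Technical Lemma 1.

It remains to control the incomplete rows of a regular node $(A_k,I)$. Put $Q=\sum_{I\setminus J_k}|Y_i-\bar Y_I|$. Since $|J_k|\,|\bar Y_{J_k}-\bar Y_I|\le Q$, we have
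$$|U_j(I)|+Q_j(I)\le|U_j(J_k)|+2Q.$$

In case (b), $Q=0$. In case (a), the tree may peel the rows of $R_h\cap I$ with positive residual, or those with negative residual. Neither peel has gain above $G^\star$, so $Q_h(I)\le(2G^\star|R_h\cap I|)^{1/2}$. Summing over $h\in\mathcal H$ gives
$$Q\le\sqrt{2G^\star\,rN_{miss}(I)}\le\delta\sqrt{2G^\star N_k}.$$

W.h.p. each sign of $X^{(j)}$ occurs at least $N_k/3$ times in every $J_k$. By (2), at every node of the path,
$$\sqrt{G_j}\le4\delta\big(\sqrt\lambda+\sqrt{G^\star}\big).\tag{7}$$

**Step 4: other splits have larger gain.** Let $F_j\in\mathcal G$ be the event that the path contains a regular node at which
$$|I|>\nu,\qquad |I|\ge3q_n,\qquad j\text{ is offered},\qquad G^\star<\lambda/1200.$$
Replace the values in column $j$ by new independent signs, keeping the responses. On $F_j$, consider the first such node. We bound from below the conditional probability that the new column wins there, using the standard blocking argument for sums of signs (Montgomery-Smith, 1990).

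At least $N_k/5$ rows of $J_k$ satisfy $|Y_i-\bar Y_I|\ge1/2$. Divide $I\setminus R_j$ into $b=\lfloor\lambda/6\rfloor$ groups, each containing at least $N_k/(6b)$ of these rows. By symmetry and the Paley–Zygmund inequality, the contribution of a group to $U_j(I)$ exceeds half its standard deviation with probability at least $3/32$. Hence
$$U_j(I)\ge\sqrt{bN_k/96}\quad\text{with probability at least }(3/32)^b\ge p^{-2/5}.$$
By (2), the gain is then at least $b/192\ge\lambda/1200$ for large $p$.

The cut is admissible if each sign occurs at least $|J_k|/3$ times in $J_k$. This fails with probability at most $2e^{-|J_k|/18}=o(1/p)$. So, on $F_j$, the tree $\mathbb T_{[s]\setminus\{j\}}$ grown with the new column cuts along $j$, at this node or earlier, with conditional probability at least $p^{-1/2}$. Lemma 4 gives
$$\mathbb P[F_j]\le\frac{\sqrt p\,\log_2n}{p-s+1}\to0.$$

**Conclusion.** If $G^\star\ge\lambda/1200$, then (7) gives $G_j<G^\star$. Thus, w.h.p., the actual path follows the path in $\mathbb T_{[s]}$ until it stops or reaches a node with fewer than $3q_n$ rows. The children of such a node have fewer than $2q_n$ rows and are final.

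Therefore $A_n(\mathbf X)$ fixes at most one relevant coordinate w.h.p. Every $S\in\mathcal S$ has at least two elements, so $\pi_S\to0$. Lemmas 1 and 3 give
$$\liminf\mathcal R_n\ge\sum_{S\in\mathcal S}\theta_S^2=\mathbb V[m(\mathbf X)].\qquad∎$$

## 6 Proof of Theorem 3

### 6.1 Proof of Part (i)

Consider a face whose set $F$ of free relevant coordinates is nonempty. Restriction to this face maps $\theta$ linearly onto the space of coefficients indexed by the nonempty sets $S\cap F$. These sets span $\mathbb F_2^F$, and restriction does not increase $\Delta$. Preimages of null sets under surjective linear maps are null. It therefore suffices to treat the face $A=\mathcal X$.

If $\mathcal S$ contains a singleton, (V1) holds almost everywhere. Assume that it contains none, and normalize so that $\sigma=1$ and $\theta_\emptyset=0$.

The set $\Omega=\{\theta\in\mathbb R^{\mathcal S}:\Delta(m,\mathcal X)<2\}$ is open, convex and symmetric. For $\theta\in\Omega$, the log-density of $Y$ has second derivative $\mathbb V[m(\mathbf X)\mid Y=y]-1<0$. Tail integrals of log-concave functions are log-concave (Prékopa, 1973), so $t\mapsto\mathbb E(Y-t)_+$ is log-concave.

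For $t>0$ we have $\Gamma_\theta(t)=4t\,\mathbb E(Y-t)_+$, and hence $(\log\Gamma_\theta)''\le-t^{-2}$. So $\Gamma_\theta$ has a unique positive maximizer $t(\theta)$, which is nondegenerate. By the implicit function theorem, the functions
$$t(\theta),\qquad\gamma(\theta)=\Gamma_\theta(t(\theta)),\qquad D_j(\theta)=\mathbb E\big[YX^{(j)}\mathbf 1\{Y>t(\theta)\}\big]$$
are real-analytic on $\Omega$. On the negative axis, the maximizer is $-t(-\theta)$. There $\Gamma_\theta$ equals $\gamma(-\theta)$, and the $j$-th entry of $v_{\mathcal X}$ equals $-D_j(-\theta)$.

We need to show that some of these analytic functions do not vanish identically. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, independent of $\varepsilon$. Let $t_a$ be the positive maximizer for the response $a\xi_1+\varepsilon$. Define
$$\psi_1(z,t)=\mathbb E(z+\varepsilon-t)_+,\qquad\psi_2(z,t)=\mathbb E\big[(z+\varepsilon)\mathbf 1\{z+\varepsilon>t\}\big].$$

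**Technical Lemma 2.** *Let $\psi\in\{\psi_1,\psi_2\}$ and $k\ge2$. For every small enough $a>0$, there is an interval around $t_a$ on which*
$$\Psi(t)=\mathbb E\big[\xi_1\cdots\xi_k\,\psi\big(a\xi_1+b(\xi_2+\dots+\xi_k),t\big)\big]$$
*has no zero, for all small enough $b>0$.*

*Proof.* Taylor's formula gives $\Psi(t)=b^{k-1}(\beta(a,t)+O(b))$, locally uniformly in $t$, where
$$\beta(a,t)=\tfrac12\big[\partial_z^{k-1}\psi(a,t)-\partial_z^{k-1}\psi(-a,t)\big].$$
It suffices to show that $\beta(a,t_a)\ne0$ for small $a>0$.

A sign and a standard Gaussian variable have the same first three moments. So the functions $\Gamma$ for the responses $a\xi_1+\varepsilon$ and $\sqrt{1+a^2}\,\varepsilon$ agree up to $O(a^4)$ near $t_0$, together with their derivatives in $t$. By nondegeneracy, $t_a=t_0\sqrt{1+a^2}+O(a^4)$. Writing $w_k(t)=\partial_z^k\psi(0,t)$, we obtain
$$\beta(a,t_a)=a\,w_k(t_0)+a^3\Big(\frac{t_0}2w_k'(t_0)+\frac16w_{k+2}(t_0)\Big)+O(a^5).\tag{8}$$

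Let $\varphi$ be the standard normal density, and put $\varphi_l=(-1)^l\varphi^{(l)}$. Then $\varphi_{l+1}=t\varphi_l-l\varphi_{l-1}$, so two consecutive $\varphi_l$ have no common zero. Direct differentiation gives:

- for $\psi_1$, $\;w_k=\varphi_{k-2}$ and $w_k'=-\varphi_{k-1}$;
- for $\psi_2$, $\;w_k=\varphi_{k-2}+t\varphi_{k-1}=\varphi_k+k\varphi_{k-2}$ and $w'_k=-t\varphi_k$.

In both cases, $w_k$ and $w_k'$ have no common positive zero, and $w_{k+2}=(1-k)w_k-tw_k'$. If $w_k(t_0)=0$, the cubic coefficient in (8) is therefore $t_0w_k'(t_0)/3\ne0$. ∎

Since $\mathcal S$ spans, each $\{j\}$ is a sum of linearly independent sets $S_1,\dots,S_k\in\mathcal S$, with $k\ge2$. The variables $\chi_{S_l}(\mathbf X)$ are independent signs with product $X^{(j)}$. Give them the coefficients $a,b,\dots,b$, and set all other coefficients to zero.

Then $D_j(\theta)=\Psi(t(\theta))$ with $\psi=\psi_2$, and $t(\theta)\to t_a$ as $b\to0$. By Technical Lemma 2, $D_j$ is not identically zero. Being analytic, it is nonzero almost everywhere in $\Omega$.

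It remains to handle a possible tie between the positive and negative thresholds. There are two cases.

*Case 1: some $\tau\in\{-1,1\}^s$ has $\chi_S(\tau)=-1$ for all $S\in\mathcal S$.* Choose $j$ with $\tau_j=-1$. Multiplying the inputs by $\tau$ shows that $-D_j(-\theta)=D_j(\theta)$. The $j$-th entry of $v_{\mathcal X}$ is thus the same at both thresholds, and (V2) holds whenever $D_j(\theta)\ne0$.

*Case 2: there is no such $\tau$.* By linear algebra over $\mathbb F_2$, an odd number of sets of $\mathcal S$ sum to zero. Take a minimal such family $S_1,\dots,S_k$. Then $k\ge3$, and no proper nonempty subfamily sums to zero. So $(\chi_{S_l}(\mathbf X))_l$ has density $1+\xi_1\cdots\xi_k$ with respect to independent signs.

Use the coefficients $a,b,\dots,b$ again. Since $k$ is odd,
$$\Gamma_\theta(t)-\Gamma_{-\theta}(t)=8t\,\Psi(t)\qquad(t>0),$$
with $\psi=\psi_1$. For small $b$, both $t(\theta)$ and $t(-\theta)$ lie in an interval on which $\Psi$ has a strict constant sign. Hence $\gamma(\theta)\ne\gamma(-\theta)$. By analyticity, this holds almost everywhere in $\Omega$. The set $\mathcal T_{\mathcal X}$ is then a single point, at which $v_{\mathcal X}\ne0$ for almost every $\theta$. This gives (V2). ∎

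### 6.2 Proof of Part (ii)

If $\mathcal S$ does not span, some nonempty $W\subset[s]$ meets every $S\in\mathcal S$ in an even number of points. Flipping the coordinates of $W$ leaves $m$ unchanged. Hence each $X^{(j)}$ with $j\in W$ is independent of the pair formed by $Y$ and the inputs outside $W$.

If the first cut along $W$ on the actual path is along $j$, then the path in $\mathbb T_{W\setminus\{j\}}$ also cuts along $j$. Choose $S\in\mathcal S$ that meets $W$. Lemma 4 gives $\pi_S\le s\log_2n/(p-s+1)$. Moreover,
$$\mathbb E\,m_n(\mathbf X)^2\le\mathbb E\max_iY_i^2=O(1+\log n).$$
Lemma 3 yields $\liminf\mathcal R_n\ge\theta_S^2>0$. ∎

## 7 Study of an Example

We show that the function of Corollary 1 is visible for every $\sigma\ge\sqrt3$. Write $m=x^{(1)}\zeta$, where $\zeta=3$ if $x^{(2)}=x^{(3)}=1$, and $\zeta=-1$ otherwise.

On a face that fixes $x^{(1)}$, the function is monotone, so (V1) holds unless it is constant. On every other proper face, $\mathbb E_A[ZX^{(1)}]=\mathbb E_A\zeta\in\{-1,1,3\}$, and (V1) holds again.

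On the full cube, flipping $X^{(1)}$ and $\varepsilon$ shows that $\Gamma_{\mathcal X}$ and the first entry $v_1$ of $v_{\mathcal X}$ are even functions. A positive maximizer of $\Gamma_{\mathcal X}$ satisfies $t=\mathbb E[Y-t\mid Y>t]$. If $t\ge3$, the right side is at most $\mathbb E[\varepsilon\mid\varepsilon>0]<\sigma$, because the Gaussian mean excess function is decreasing. Hence $t\le\max(3,\sigma)\le\sqrt3\,\sigma$.

For such $t$, put $\rho(z)=\mathbb E[(z+\varepsilon)\mathbf 1\{|z+\varepsilon|\le t\}]$, which is odd in $z$. The variable $YX^{(1)}$ has the law of $\zeta+\varepsilon$ and has mean zero. Therefore
$$v_1(t)=\tfrac12\mathbb E\big[YX^{(1)}\mathbf 1\{|Y|>t\}\big]=-\tfrac12\mathbb E\rho(\zeta)=\tfrac38\Big(\rho(1)-\frac{\rho(3)}3\Big).$$
For $z>0$,
$$\frac{\rho(z)}z=\frac2{\sigma\sqrt{2\pi}}\int_0^ty\,e^{-(y^2+z^2)/(2\sigma^2)}\,\frac{\sinh(yz/\sigma^2)}z\,dy.$$
Since $\coth x-1/x<x/3$ for $x>0$, the logarithmic derivative of the integrand in $z$ is less than $-z/\sigma^2+y^2z/(3\sigma^4)\le0$. So $\rho(z)/z$ is strictly decreasing, $v_1(t)>0$, and (V2) holds.

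Finally, $m$ has no main effect, $\Delta(m,\mathcal X)=6$ and $\mathbb V[m(\mathbf X)]=3$. The choice $\nu=\lceil n/\log n\rceil$ satisfies H3 whenever $n\ge(\log p)^{1+\delta}$. In both consistent regimes of Corollary 1, we have $rc\to0$, $r^2c\to\infty$ and $nc/\log p\to\infty$. Theorems 1 and 2 now give the corollary. ∎
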